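# How Mangled Can Clusters Be? A Sharp Threshold for Exact Recovery with Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact cluster recovery with same-cluster queries in high dimension. Bressan, Cesa-Bianchi, Lattanzi and Paudice showed that $k$ ellipsoidal clusters with margin $\gamma$ on $n$ points can be recovered with $O(\ln n)$ queries, at a cost exponential in the dimension $d$. They asked which stronger assumptions remove that cost. We answer in terms of the condition number $\kappa$ of the matrices defining the ellipsoids. There is a sharp threshold at $\gamma=\kappa$: up to a factor $O(k^2\ln n)$, the query complexity is bounded independently of $d$ if $\gamma>\kappa$, linear in $d$ if $\gamma=\kappa$, and exponential in $d$ if $\gamma<\kappa$. For $\kappa\le2$ it equals, up to the same factor, the size of an optimal spherical code. For all $\gamma<\kappa$ we give a lower bound with an explicit exponent, and prove this exponent optimal up to a logarithmic factor. With no restriction on $\kappa$ and large $\gamma$, the exponent is $d/\gamma$ up to a factor $O(\ln\gamma)$, whereas earlier bounds left it between $d/\gamma^2$ and $d/\sqrt\gamma$. In that case polynomially many queries suffice exactly when $\gamma=\Omega(d)$.

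## 1 Introduction

In semi-supervised active clustering, an algorithm receives $n$ points of $\mathbb R^d$ and must reconstruct a hidden partition of them by asking whether pairs of points belong together. Ashtiani et al. [2] introduced the model. They showed that $O(\ln n)$ queries suffice when each cluster is separated from the other points, with some margin, by a sphere around its centroid.

Bressan et al. [3] allowed each cluster to be "mangled" by its own unknown linear map, and its center to lie anywhere. They kept the logarithmic dependence on $n$, but their bound grows exponentially with $d$, and they proved that some exponential growth is necessary. Their first open question asks for assumptions, weaker than those of [2], under which the dependence on $d$ is polynomial.

A natural candidate is a limit on the mangling. The hard instances of [3] place no bound on the distortion, and in one of the two constructions the linear map is singular. At the other end, an appendix of [3] observes that binary search still works if the condition number $\kappa$ is at most $1+\gamma$ and the center of the cluster is known. This leaves open how much distortion a given margin can absorb, and how fast the cost grows beyond that point.

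In this work we answer both questions. With unknown centers, a margin $\gamma$ absorbs a condition number of exactly $\gamma$. For every larger condition number we construct instances that need exponentially many queries, and we show that no construction has a much larger exponent.

## 2 Preliminaries and definitions

The input is a set $X\subset\mathbb R^d$ of $n$ points, with $d\ge2$, and parameters $k\ge2$, $\gamma>0$, $\kappa\in[1,\infty]$. An oracle holds a partition $\mathcal C$ of $X$ into at most $k$ clusters, and tells whether two given points are in the same cluster. We write $\|x\|$ for the Euclidean norm. For a positive semidefinite (PSD) matrix $W$ we write $\langle x,y\rangle_W=x^\top Wy$ and $\|x\|_W^2=x^\top Wx$.

**Definition 1 (Margin).** A *witness* is a pair $(W,c)$ with $c\in\mathbb R^d$ and $I\preceq W\preceq\kappa I$. It *separates* a point $y$ from a finite set $S$ if
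$$\|y-c\|_W^2>(1+\gamma)\|x-c\|_W^2\qquad\text{for all }x\in S.$$
A clustering has *$(\kappa,\gamma)$-margin* if each cluster $C$ has a witness that separates every point of $X\setminus C$ from $C$.

The witnesses are unknown to the algorithm. Rescaling $W$ does not affect separation, so the constraint on $W$ just says that its condition number is at most $\kappa$. For $\kappa=\infty$ we only require $W\succeq I$. This is the margin of [3], because finitely many strict inequalities survive adding a small multiple of $I$ to a singular $W$. A singleton cluster always has a witness, centered at its only point.

**Definition 2 (Exposed sets).** A point $y$ is an *outlier* for $S$ if some witness separates $y$ from $S$. A finite set $P$ is *exposed* if every $x\in P$ is an outlier for $P\setminus\{x\}$. We denote by $N=N(d,\kappa,\gamma)$ the largest size of an exposed set in $\mathbb R^d$.

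Let $A(d,\varepsilon)$ be the largest number of unit vectors of $\mathbb R^d$ with pairwise inner products strictly less than $\varepsilon$. This is the size of an optimal spherical code.

Throughout, $\delta=\kappa-\gamma$. When $\delta>0$ we define $\eta\in(0,1)$ and $\lambda>0$ by
$$
\eta^2=\begin{cases}\dfrac{\delta^2}{(\kappa+\gamma)^2}&\delta\le2,\\[3mm] \dfrac{\delta-1}{(\kappa-1)(1+\gamma)}&\delta>2,\end{cases}
\qquad
e^{\lambda}=\frac1{1-\eta^2}=\begin{cases}\dfrac{(\kappa+\gamma)^2}{4\kappa\gamma}&\delta\le2,\\[3mm] \Big(1+\dfrac1\gamma\Big)\Big(1-\dfrac1\kappa\Big)&\delta>2.\end{cases}
\tag{1}
$$
The two branches agree at $\delta=2$. For $\kappa=\infty$ we take limits, so that $\eta^2=1/(1+\gamma)$ and $e^\lambda=1+1/\gamma$. In our bounds, $O(\cdot)$ hides only absolute constants.

## 3 Our contribution

Our main result locates the threshold and gives the query complexity on both sides of it.

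**Theorem 1.** *Any clustering with $(\kappa,\gamma)$-margin can be recovered with probability $1$ using $O(k^2N\ln n)$ queries in expectation. Any algorithm that succeeds with probability $2/3$ makes at least $(N-2)/24$ queries in expectation on some instance with $N$ points and two clusters. Moreover:*

1. *If $\gamma>\kappa$, then $N=\min\big\{d+1,\ \lceil 2\gamma/(\gamma-\kappa)\rceil-1\big\}$.*
2. *If $\gamma=\kappa$, then $N=d+1$.*
3. *If $\gamma<\kappa$, then*
$$\frac{(d-1)\lambda}{2}\ \le\ \ln N\ \le\ O\Big(d\lambda\ln\Big(2+\frac1\lambda\Big)+\ln d\Big),$$
*and $N\ge(d/4)^{\eta\sqrt d/4}$ for $d\ge4$.*

In the setting of [3], where $\kappa=\infty$, this gives $N\ge(1+1/\gamma)^{(d-1)/2}$ for every $\gamma>0$. It improves both lower bounds of [3, Theorem 4], which have order $\big(\frac{1+\gamma}{8\gamma}\big)^{(d-1)/2}$ and $e^{d/(48(1+\gamma)^2)}$. For example, the experiments of [3] use $\gamma=1$ and $\kappa=100$. For these values we obtain $1.98^{(d-1)/2}$, while the earlier bound is $e^{d/192}$ and does not restrict $\kappa$.

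The theorem also identifies all parameters for which the cost is polynomial.

**Corollary 1.** *Let $\gamma<\kappa$ be arbitrary functions of $d$. Recovery with $\mathrm{poly}(k,d,\ln n)$ queries is possible if and only if $\lambda=O(1/d)$. For $\kappa=1$ this means $\gamma\ge1-O(1/\sqrt d)$, and for $\kappa=\infty$ it means $\gamma=\Omega(d)$.*

*Proof.* If $d\lambda$ is bounded, the upper bound in item 3 makes $N$ polynomial in $d$. Otherwise $d\eta^2=d(1-e^{-\lambda})$ is unbounded, and the last bound in item 3 makes $N$ superpolynomial along a subsequence. The hard instance has $n=N$ points and needs $\Omega(n)$ queries. ∎

Our second result is an exact identity for mildly distorted clusters.

**Theorem 2.** *For every finite $\kappa$ and every $\gamma>0$,*
$$N(d,\kappa,\gamma)\le A\Big(d,\frac{\kappa-\gamma}{\kappa+\gamma}\Big),$$
*with equality whenever $\kappa\le2$ or $\gamma\ge\kappa$.*

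For instance, for spherical clusters with unknown centers and $\gamma$ just below $1/3$, the number $N$ is the kissing number of $\mathbb R^d$.

Theorem 2 also explains the logarithmic gap in Theorem 1, which we do not close. For $\kappa\le2$ it is precisely the gap between the bounds $\Omega(\varepsilon^2)$ and $O(\varepsilon^2\ln(1/\varepsilon))$ on the exponential rate of $A(d,\varepsilon)$. To our knowledge, closing that gap is an open problem.

Finally, we prove three complements:

- The lower bound persists for two clusters of equal size (Section 7).
- For known centers, the condition $\kappa\le1+\gamma$ of [3] is sharp (Appendix B). So not knowing the centers costs exactly one unit of margin.
- For axis-aligned ellipsoids, the polynomial range is $\gamma=\Omega(\sqrt d)$ (Appendix C). So our improvement for large $\gamma$ requires rotations.

## 4 Related work

The algorithm of [3] uses roughly $(d/\gamma)^d\ln n$ queries for small $\gamma$, and its bound never drops below $2^d$. Bressan et al. [4] (see also [5]) introduced the more general convex hull margin $\gamma'$ and obtained a dependence of $\mathrm{poly}(d)(1+1/\gamma')^d$. An ellipsoidal margin $\gamma$ implies $\gamma'=(\sqrt{1+\gamma}-1)/2$, so for large $\gamma$ their exponent is $O(d/\sqrt\gamma)$. Their bound in terms of packing numbers, applied to the Euclidean metric, is dimension-free once $\gamma$ is a large enough multiple of $\kappa$, but it does not locate the threshold. The lower bound $\Omega(1+1/\gamma')^{(d-1)/2}$ quoted in [6] has its constant inside the power, and so concerns small margins. That work avoids the exponential cost by using a stronger oracle.

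The link between $N$ and query complexity is not new in substance. The quantity $N$ is a version of the star number [11] and of the coslicing dimension [4]. Section 5 uses the sampling argument of Clarkson [7] and Kane et al. [13], and hiding one point in a spherical packing is the approach of [3, 18]. Our contribution is the determination of $N$.

We rely on classical bounds for spherical codes [9, 10, 12, 16, 17] and on Alon's theorem on perturbed identity matrices [1]. Packing cones attached to the vertices of a polytope is a known device for point sets with restricted angles, see [14]. The quadratic gap between diagonal and general matrices parallels the gap between classical and quantum protocols for equality with small error [15].

## 5 Exact recovery of all clusters

This section proves the query upper bound of Theorem 1. The algorithm keeps the set $Y$ of unlabeled points, initially $X$, and repeats the following round until $Y$ is empty. Any upper bound on $N$ can be used in place of $N$.

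1. **Sampling.** Draw $m=2kN$ independent uniform points from $Y$. Label each with at most $k$ queries, by comparing it with one known point of each cluster found so far. Let $S_i$ be the set of sampled points with label $i$.
2. **Inference.** For each $i$, assign label $i$ to every $y\in Y$ that is not an outlier for $S_i$, and remove it from $Y$.

**Correctness.** If $y\notin C_i$, the witness of $C_i$ separates $y$ from $S_i\subseteq C_i$. So no point receives a wrong label.

**Query cost.** Consider $m+1$ independent uniform draws from $Y$. Call a draw *extreme* if it is an outlier for the other draws from its own cluster. The extreme draws from one cluster are distinct points and form an exposed set. Hence at most $kN$ draws are extreme, and by symmetry the last one is extreme with probability at most $kN/(m+1)<1/2$.

This probability is the expected fraction of $Y$ that survives a round. So $\mathbb E|Y|\le n2^{-j}$ after $j$ rounds, and the expected number of rounds is $O(\ln n)$. Each round costs at most $2k^2N$ queries. ∎

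## 6 The size of exposed sets

This section proves the upper bounds on $N$. We assume $\kappa<\infty$ until the last paragraph. We use one argument near the threshold, a second far from it, and a third when $\eta$ is bounded away from zero.

**From outliers to spherical codes.** Seen from an outlier, the remaining points lie in a circular cone. Its aperture depends only on $\gamma/\kappa$, whatever the center and orientation of the witness.

**Lemma 1.** *If $x$ is an outlier for a nonempty set $S$, there is a unit vector $u$ such that*
$$\langle u,x-z\rangle>\sqrt{\frac{\gamma}{\kappa+\gamma}}\ \|x-z\|\qquad\text{for all }z\in S.$$

*Proof.* Let $(W,c)$ be the witness and $v=x-c$. After scaling the space we may assume $\|v\|_W=1$. All the vectors $x-z$ lie in the convex set
$$E=\{y:\|v-y\|_W^2<1/(1+\gamma)\},$$
which does not contain $0$. For $y\in E$, the squared $W$-distance from $v$ to the line $\mathbb Ry$ equals $1-\langle v,y\rangle_W^2/\|y\|_W^2$, and is less than $1/(1+\gamma)$. So the quadratic form
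$$F(y)=(1+\gamma)\langle v,y\rangle_W^2-\gamma\|y\|_W^2$$
is positive on $E$.

By Cauchy–Schwarz, $F(y)\le\|y\|_W^2\le\kappa\|y\|^2$ for every $y$. On the hyperplane $\langle v,y\rangle_W=0$ we have $F(y)\le-\gamma\|y\|^2$. By the Courant–Fischer theorem, the largest eigenvalue of $F$ is at most $\kappa$ and all the others are at most $-\gamma$. Let $u$ be a unit eigenvector for the largest one. Then
$$0<F(y)\le(\kappa+\gamma)\langle u,y\rangle^2-\gamma\|y\|^2\qquad\text{for all }y\in E.$$
In particular $\langle u,y\rangle$ does not vanish on the convex set $E$, so we can choose the sign of $u$ to make it positive there. ∎

Now let $P$ be exposed with $|P|\ge2$, and let $u_x$ be the vector that Lemma 1 gives for $x$ and $P\setminus\{x\}$. For distinct $x,z\in P$, adding the two inequalities gives
$$\langle u_x-u_z,\,x-z\rangle>2\sqrt{\frac{\gamma}{\kappa+\gamma}}\ \|x-z\|.$$
Hence $\|u_x-u_z\|^2>4\gamma/(\kappa+\gamma)$, that is, $\langle u_x,u_z\rangle<\varepsilon$ for $\varepsilon=(\kappa-\gamma)/(\kappa+\gamma)$. This proves the inequality of Theorem 2.

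If $\gamma\ge\kappa$ then $\varepsilon\le0$, and at most $d+1$ vectors of $\mathbb R^d$ have pairwise negative inner products [16]. If $\gamma>\kappa$, a code $u_1,\dots,u_m$ with $m\ge2$ also satisfies $0\le\|\sum_i u_i\|^2<m+m(m-1)\varepsilon$, so $m<2\gamma/(\gamma-\kappa)$. Thus $A(d,\varepsilon)$, and with it $N$, is at most the value stated in items 1 and 2 of Theorem 1.

**Enclosing balls.** For large $\delta$ the ratio $(\kappa-\gamma)/(\kappa+\gamma)$ can be much larger than $\eta$, and we need a different argument. We first compare the radius of a witness with the radius of a Euclidean ball.

We use two standard facts about the minimum enclosing ball (MEB) of a finite set $T$. Its center is a convex combination of points of $T$ on its boundary. Also, some subset $T_0\subseteq T$ of at most $d+1$ points has the same MEB.

**Lemma 2.** *Let $(W,c)$ separate $x$ from $S$, and let $r=\max_{z\in S}\|z-c\|_W$. Suppose that $x$ lies in the MEB of a nonempty set $T\subseteq S$, and let $R$ be the radius of that ball. Then $\delta>0$,*
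$$0\le r^2-R^2\le\frac{(1+\sqrt\delta)^2}{\kappa}\,r^2,\qquad\text{and}\qquad\|x-c\|^2\le2r^2.$$

*Proof.* Write the center of the ball as a convex combination $o=\sum_z\mu_zz$ of points of $T$ with $\|z-o\|=R$. Then
$$r^2\ge\sum_z\mu_z\|z-c\|_W^2=\|o-c\|_W^2+\sum_z\mu_z\|z-o\|_W^2\ge\|o-c\|_W^2+R^2.$$
So $b=\sqrt{r^2-R^2}$ is real and $\|o-c\|_W\le b$. It follows that $\|x-c\|\le R+b\le\sqrt2\,r$, and that
$$\sqrt{1+\gamma}\ r<\|x-c\|_W\le b+\sqrt\kappa R.$$
Combining this with the identity $(b+\sqrt\kappa R)^2+(\sqrt\kappa\,b-R)^2=(1+\kappa)r^2$ gives $(\sqrt\kappa\,b-R)^2<\delta r^2$. Hence $\delta>0$ and $\sqrt\kappa\,b\le(1+\sqrt\delta)r$. ∎

Lemma 2 also yields an efficient algorithm for $\gamma\ge\kappa$. In that case no point in the MEB of $S_i$ is an outlier for $S_i$, so the inference step may label just the points of that ball. At most $d+1$ points of a set lie outside the MEB of the others. The analysis of Section 5 therefore holds with $d+1$ in place of $N$, and each round takes polynomial time.

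**Subtracting the Euclidean metric.** The next lemma shows that, from the center of a witness, almost all points of an exposed set are already far in the Euclidean metric. This leaves little room for their distance under the PSD matrix $W-I$, while the outlier remains far under $W-I$.

**Lemma 3.** *Suppose $\delta\ge2$ and $\gamma\ge3$, and let $P$ be exposed with $|P|>d+1$. There is a square matrix of order at least $(|P|-d-1)/(2d+3)$ and rank at most $d+1$, with unit diagonal and off-diagonal entries of absolute value at most $6\eta$.*

*Proof.* For $x\in P$ let $(W_x,c_x)$ separate $x$ from $P\setminus\{x\}$, and let $r_x=\max_{z\in P\setminus\{x\}}\|z-c_x\|_{W_x}$. Put $\beta=\min\{1,4\delta/\kappa\}$, and let $R(T)$ be the radius of the MEB of $T$. For any $T\subseteq P$ and any $x\in T\setminus T_0$, Lemma 2 applied to $T_0$ gives
$$(1-\beta)r_x^2\le R(T)^2\le r_x^2,\qquad\|x-c_x\|^2\le2r_x^2.\tag{2}$$

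Let $R=R(P)$ and $P'=P\setminus P_0$. By (2) with $T=P$, every $x\in P'$ has $r_x\ge R$. Using (2) again, every $T\subseteq P'$ with at least $d+2$ points has $R(T)^2\ge(1-\beta)R^2$. Therefore, for each $x\in P'$, the set
$$T_x=\{z\in P':\|z-c_x\|^2<(1-\beta)R^2\}$$
has at most $d+1$ points.

Join distinct $x,z\in P'$ by an edge if $z\in T_x$ or $x\in T_z$. This graph has average degree at most $2d+2$. By Turán's theorem it has an independent set $P''$ of size at least $|P'|/(2d+3)$.

Let $B_x=W_x-I\succeq0$. For distinct $x,z\in P''$, (2) with $T=P$ gives
$$\|z-c_x\|_{B_x}^2\le r_x^2-(1-\beta)R^2\le\big(1-(1-\beta)^2\big)r_x^2\le2\beta r_x^2,$$
$$\|x-c_x\|_{B_x}^2>(1+\gamma)r_x^2-2r_x^2=(\gamma-1)r_x^2.$$
Define
$$M_{xz}=\frac{\langle x-c_x,\,z-c_x\rangle_{B_x}}{\|x-c_x\|_{B_x}^2}\qquad(x,z\in P'').$$
Each row is an affine function of $z$, so $M$ has rank at most $d+1$. Its diagonal entries equal $1$. For $x\ne z$, Cauchy–Schwarz gives
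$$M_{xz}^2\le\frac{2\beta}{\gamma-1}\le\frac{8\delta}{\kappa(\gamma-1)}\le\frac{32(\delta-1)}{(\kappa-1)(1+\gamma)}=32\eta^2,$$
where we used $\delta\le2(\delta-1)$ and $\gamma-1\ge(1+\gamma)/2$. ∎

**A volume bound.** For large $\eta$ a standard packing argument is enough.

**Lemma 4.** $N\le(9+8/\gamma)^d$.

*Proof.* Let $P$ be exposed and let $K=\operatorname{conv}(P-P)$, which is the unit ball of a norm $\|\cdot\|_K$ on its span. Take distinct $x,z\in P$. Let $(W,c)$ be the witness for $x$, and let $a=\|x-c\|_W$. Then $\|y\|_W\le2a$ on $K$, while
$$\|x-z\|_W>a\big(1-(1+\gamma)^{-1/2}\big)\ge\frac{a\gamma}{2(1+\gamma)}.$$
So $\|x-z\|_K>\theta$, where $\theta=\gamma/(4(1+\gamma))$. The sets $x+\frac\theta2K$, for $x\in P$, are disjoint and lie in one translate of $(1+\frac\theta2)K$. Comparing volumes gives $|P|\le(1+2/\theta)^d$. ∎

**Proof of the upper bound in item 3.** There are three cases.

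- *Case $\eta>1/25$.* Here $\lambda\ge\eta^2>1/625$. Both branches of (1) give $1/\gamma\le4e^\lambda$. So Lemma 4 gives $\ln N\le d(\lambda+\ln41)=O(d\lambda)$.
- *Case $\eta\le1/25$ and $\delta\le2$.* Here $N\le A(d,\eta)$, and Lemma 8 in Appendix A gives $\ln N=O(d\eta^2\ln(1/\eta)+\ln d)$.
- *Case $\eta\le1/25$ and $\delta>2$.* By (1) we have $\eta\ge1/(1+\gamma)$, so $\gamma\ge24$. Lemma 3, together with Lemma 9 in Appendix A for $\xi=6\eta<1/4$, gives the same bound.

In the last two cases $\eta^2\le\lambda\le2\eta^2$, so the claim follows for finite $\kappa$. A set that is exposed for $\kappa=\infty$ is exposed for all large finite $\kappa$, so the bound passes to the limit. ∎

## 7 Lower bounds

We first turn exposed sets into hard instances, and then construct large exposed sets.

**Lemma 5.** *Let $\mathcal C^0$ be a partition of $X$, and let $D_1,\dots,D_m\subseteq X$ be disjoint. Let $\mathcal C^1,\dots,\mathcal C^m$ be distinct partitions such that $\mathcal C^j$ and $\mathcal C^0$ agree on $X\setminus D_j$. An algorithm that recovers each of $\mathcal C^1,\dots,\mathcal C^m$ with probability $2/3$ makes at least $(m-2)/24$ queries in expectation on one of them.*

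*Proof.* Let $q$ be the largest of the $m$ expected costs, and stop the algorithm before it exceeds $6q$ queries. By Markov's inequality it still succeeds with probability at least $1/2$ on each instance. So some choice of its random bits succeeds on at least $m/2$ instances.

Run it with these bits against $\mathcal C^0$. Its queries touch at most $12q$ of the sets $D_j$. On all instances whose set is untouched it behaves identically, so it solves at most one of them. Hence $m/2\le12q+1$. ∎

If $P$ is exposed and $|P|\ge3$, the clusterings $\{P\setminus\{x\},\{x\}\}$ are distinct and have $(\kappa,\gamma)$-margin. Lemma 5 with $\mathcal C^0=\{P\}$ gives the query lower bound of Theorem 1.

**The witnesses.** Let $\kappa<\infty$. To cut a unit vector $u$ off from other unit vectors, we stretch the metric along $u$ and move the center away from $u$:
$$W=I+(\kappa-1)uu^\top,\qquad c=-tu.$$
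A unit vector $x$ with $\langle x,u\rangle=s$ then has
$$\|x-c\|_W^2=p_t(s),\qquad\text{where }\ p_t(s)=1-s^2+\kappa(s+t)^2.$$
Thus a set of unit vectors is exposed if, for some $t$, all its pairwise inner products $s$ satisfy
$$(1+\gamma)\,p_t(s)<p_t(1).\tag{3}$$

Let
$$\varepsilon=\frac{\kappa-\gamma}{\kappa+\gamma},\qquad\tau=\frac{2-\delta}{\kappa+\gamma}.$$
Then $1+\tau=\frac{2(1+\gamma)}{\kappa+\gamma}$, $\ \varepsilon+\tau=\frac2{\kappa+\gamma}$, and $1-\varepsilon^2=\frac{4\kappa\gamma}{(\kappa+\gamma)^2}$. Substituting,
$$(1+\gamma)\,p_\tau(\varepsilon)=p_\tau(1)=\frac{4\kappa(1+\gamma)^2}{(\kappa+\gamma)^2}.\tag{4}$$
Moreover,
$$p_\tau(s)-p_\tau(\varepsilon)=(s-\varepsilon)L(s),\qquad\text{where }\ L(s)=(\kappa-1)(s+\varepsilon)+2\kappa\tau.$$
So (3) holds with $t=\tau$ whenever $s<\varepsilon$ and $L(s)>0$.

**Equality in Theorem 2, and items 1 and 2.** Suppose first that $\kappa\le2$. For all $s\ge-1$,
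$$L(s)\ge L(-1)=\frac{2\big(\gamma+\kappa(2-\kappa)\big)}{\kappa+\gamma}>0.$$
So every code with inner products below $\varepsilon$ is exposed, and $N=A(d,\varepsilon)$.

Suppose next that $\gamma\ge\kappa$, and let $m$ be the value claimed in item 1 or 2. Any two points form an exposed set, so assume $m\ge3$. Put $\gamma'=\kappa m/(m-2)$. Since $m(\gamma-\kappa)<2\gamma$, we have $\gamma'>\gamma$.

The $m\le d+1$ unit vertices of a centered regular simplex have pairwise inner products $-1/(m-1)=(\kappa-\gamma')/(\kappa+\gamma')$. By (4) with $\gamma'$ in place of $\gamma$, they satisfy (3). So $N\ge m$, while Section 6 gives $N\le A(d,\varepsilon)\le m$. ∎

**Below the threshold.** When $\delta$ exceeds $2$ the offset $\tau$ becomes negative, and we keep the center at the origin instead. This is why (1) has two branches.

**Lemma 6.** *Let $\gamma<\kappa<\infty$ and $t=\max\{\tau,0\}$. Then $0\le t\le1$, and (3) holds whenever $|s|<\eta$.*

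*Proof.* The inequality $\tau\le1$ is equivalent to $\kappa\ge1$.

If $\delta\le2$, then $t=\tau\ge0$ and $\eta=\varepsilon$. For $s>-\varepsilon$ we have $L(s)>0$: its first term is positive if $\kappa>1$, and $\tau=1$ if $\kappa=1$.

If $\delta>2$, then $t=0$ and
$$p_0(s)=1+(\kappa-1)s^2<1+\frac{\delta-1}{1+\gamma}=\frac{\kappa}{1+\gamma}=\frac{p_0(1)}{1+\gamma}.\tag{5}$$
∎

Call a set of unit vectors an *$\eta$-code* if all its pairwise inner products have absolute value less than $\eta$. By Lemma 6 every $\eta$-code is exposed. This extends to $\kappa=\infty$, since a finite $\eta$-code for $\kappa=\infty$ is also one for all large finite $\kappa$. Lemma 7 in Appendix A provides $\eta$-codes of size at least $e^{(d-1)\lambda/2}$, and of size at least $(d/4)^{\eta\sqrt d/4}$. The proofs of Theorems 1 and 2 are complete.

**Balanced clusters.** The instances above, like those of [3], contain a singleton cluster. The hardness does not depend on this.

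**Theorem 3.** *Let $\gamma<\kappa$ and $d\ge3$. Recovering two clusters of equal size with $(\kappa,\gamma)$-margin, with probability $2/3$, requires at least $(e^{(d-2)\lambda/2}-2)/24$ expected queries in the worst case.*

*Proof.* Let $U$ be an $\eta$-code of size $m\ge e^{(d-2)\lambda/2}$ in the hyperplane orthogonal to a unit vector $e$. We may assume $m\ge3$ and, as above, $\kappa<\infty$. Take $t$ from Lemma 6 and put $z=\sqrt{1+2t}\ e$. We check that, for every $u\in U$, the clusters $U\setminus\{u\}$ and $\{u,z\}$ have witnesses.

For $U\setminus\{u\}$, take $W=I+(\kappa-1)(uu^\top+ee^\top)$ and $c=-tu$. Both $u$ and $z$ are at squared distance $\kappa(1+t)^2=p_t(1)$ from $c$. Each $x\in U\setminus\{u\}$ is at squared distance $p_t(\langle x,u\rangle)$, so Lemma 6 applies.

For $\{u,z\}$, take $c=(u+z)/2$ and $W=\kappa I-(\kappa-1)ww^\top$, where $w=(z-u)/\|z-u\|$. Both points are at squared distance $\rho=(1+t)/2\le1$ from $c$. Let $x\in U\setminus\{u\}$ and $s=\langle x,u\rangle$. Then
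$$\|x-c\|^2=\rho+\langle x-u,x-z\rangle=\rho+1-s.$$
The line through $u$ and $z$ lies in the span of $u$ and $e$, so its squared distance from $x$ is at least $1-s^2$. Therefore
$$\|x-c\|_W^2\ge\rho+(1-s)+(\kappa-1)(1-s^2)>\rho+\kappa(1-\eta).$$
Now $\eta\le\delta/\kappa$. This is clear for $\delta\le2$. For $\delta>2$, both factors $\frac{\delta-1}{\kappa-1}$ and $\frac1{1+\gamma}$ of $\eta^2$ are at most $\delta/\kappa$. Hence $\kappa(1-\eta)\ge\gamma\ge\gamma\rho$, and $\|x-c\|_W^2>(1+\gamma)\rho$.

There are finitely many separation inequalities, and all are strict. So we can replace $z$ by a set $Z$ of $m-2$ points close enough to $z$. The clusterings $\{U\setminus\{u\},Z\cup\{u\}\}$ then have $(\kappa,\gamma)$-margin and two clusters of size $m-1$. Apply Lemma 5 with $\mathcal C^0=\{U,Z\}$. ∎

## 8 Conclusions

For fixed $\kappa$ and $\gamma$, exact recovery of mangled clusters takes exponentially many queries in the dimension precisely when $\kappa>\gamma$. Three questions remain.

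**Q1:** For $\kappa>2$, is the exponential rate of $N$ still equal to the rate of some natural class of spherical codes?

**Q2:** For bounded $\kappa$, how much of the factor $k^2\ln n$ between our two query bounds is necessary?

**Q3:** Where is the threshold if all clusters must share one unknown matrix and have equal sizes?

## A Ancillary results

The three lemmas below are classical. We record them in the non-asymptotic forms that we use.

### A.1 Existence of codes

**Lemma 7** ([17, 10])**.** *Let $0<\eta<1$. There is an $\eta$-code in $\mathbb R^d$ of size at least $(1-\eta^2)^{-(d-1)/2}$. If $d\ge4$, there is also one of size at least $(d/4)^{\eta\sqrt d/4}$.*

*Proof.* Let $a=(d-1)/2$ and $b=1-\eta^2$. For $x$ uniform on the unit sphere, $1-x_1^2$ has density proportional to $y^{a-1}(1-y)^{-1/2}$ on $[0,1]$. We have
$$\int_0^by^{a-1}(1-y)^{-1/2}dy=b^a\int_0^1y^{a-1}(1-by)^{-1/2}dy\le b^a\int_0^1y^{a-1}(1-y)^{-1/2}dy,$$
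so $\Pr(|x_1|\ge\eta)\le b^a$. If $U$ is a maximal $\eta$-code, the sets $\{x:|\langle x,u\rangle|\ge\eta\}$ for $u\in U$ cover the sphere. Hence $|U|\ge b^{-a}$.

For the second claim, choose a prime $q$ with $\sqrt d/2<q\le\sqrt d$, and let $\ell=\lceil\eta q\rceil\le q$. To each of the $q^\ell$ polynomials over $\mathbb F_q$ of degree less than $\ell$, associate the normalized indicator vector of its graph in $\mathbb F_q^2$. Two graphs share at most $\ell-1<\eta q$ points. So these vectors form an $\eta$-code in $\mathbb R^{q^2}$, and $q^\ell\ge(d/4)^{\eta\sqrt d/4}$. ∎

### A.2 The linear programming bound

**Lemma 8** (after [12])**.** *For $0<\varepsilon\le1/5$, we have $\ln A(d,\varepsilon)=O(d\varepsilon^2\ln(1/\varepsilon)+\ln d)$.*

*Proof.* By monotonicity in $d$ we may assume $d\ge3$. Let $\bar f$ denote the mean of $f(\langle x,y\rangle)$ for independent uniform unit vectors $x,y$. We use the following bound of [9, 12], see [8, Theorem 3.1]. If $f$ is continuous and positive definite on the sphere, $f\le0$ on $[-1,\varepsilon]$, and $\bar f>0$, then $A(d,\varepsilon)\le f(1)/\bar f$.

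Let $g_0,g_1,\dots$ be the Gegenbauer polynomials, normalized to be orthonormal for this mean, and let $g_{-1}=0$. They are positive definite. The value $g_j(1)^2$ is the dimension of the spherical harmonics of degree $j$, which is at most $\binom{d+j-1}{j}$. They satisfy
$$s\,g_j=a_jg_{j+1}+a_{j-1}g_{j-1},\qquad a_j^2=\frac{(j+1)(j+d-2)}{(2j+d)(2j+d-2)}.$$

Take $j=\lfloor24d\varepsilon^2\rfloor\le d$. Then $a_j^2\ge(j+1)/(6d)$, so $a_j\ge2\varepsilon$ and $a_j\ge(6d)^{-1/2}$. Put $G=g_j+g_{j+1}$ and
$$f=(s-\varepsilon)G^2=(a_j-\varepsilon)G^2+G\,(a_{j-1}g_{j-1}+a_{j+1}g_{j+2}).$$
The first expression shows that $f\le0$ on $[-1,\varepsilon]$. The second shows that $f$ is positive definite, by the Schur product theorem, and that $\bar f=2(a_j-\varepsilon)\ge a_j$. Hence
$$A(d,\varepsilon)\le4\sqrt{6d}\binom{d+j}{j+1}\le4\sqrt{6d}\Big(\frac{2ed}{j+1}\Big)^{j+1}\le4\sqrt{6d}\cdot2ed\cdot\varepsilon^{-2j}.$$
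The claim follows from $j\le24d\varepsilon^2$. ∎

### A.3 Perturbed identity matrices

**Lemma 9** ([1])**.** *Let $M$ be a real $m\times m$ matrix of rank at most $D$, with unit diagonal and off-diagonal entries of absolute value at most $\xi$, where $0<\xi<1/4$. Then $\ln m=O(D\xi^2\ln(1/\xi)+\ln(2D))$.*

*Proof.* For $\xi\ge1/\sqrt m$, Alon's theorem states that $D\ge c\ln m/(\xi^2\ln(1/\xi))$ for an absolute constant $c>0$. For $\xi<1/\sqrt m$ we have $m^2=(\operatorname{tr}M)^2\le D\|M\|_F^2\le2Dm$, so $m\le2D$. ∎

## B Comparison with known centers

By [3, Appendix E], a cluster whose witness is centered at its known centroid can be recovered with $O(\ln n)$ queries if $\kappa\le1+\gamma$. We show that no algorithm extends this range at polynomial cost.

**Theorem 4.** *Let $1+\gamma<\kappa<\infty$. Consider instances with two clusters and $(\kappa,\gamma)$-margin, where both centroids and both witness centers are known to be the origin. Recovery with probability $2/3$ requires, in the worst case, at least $(m-2)/24$ expected queries, where*
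$$m=\Big(\big(1+\tfrac1\gamma\big)\big(1-\tfrac1\kappa\big)\Big)^{(d-1)/2}.$$

*Proof.* Here $\delta>1$. Put $\eta_0^2=\frac{\delta-1}{(\kappa-1)(1+\gamma)}$. By Lemma 7 there is an $\eta_0$-code $U$ with $|U|\ge m$, and we may assume $|U|\ge3$. Let $X=U\cup(-U)$. For $u\in U$ consider the clusters $X\setminus\{\pm u\}$ and $\{\pm u\}$, both of which have centroid $0$.

The computation (5) shows that $(I+(\kappa-1)uu^\top,0)$ is a witness for the first cluster. For the second, take $W=\kappa I-(\kappa-1)uu^\top$ and $c=0$. Then $\|\pm u\|_W^2=1$, while every other $x\in X$ has
$$\|x\|_W^2>\kappa-(\kappa-1)\eta_0^2>\kappa-(\delta-1)=1+\gamma.$$
Apply Lemma 5 with $\mathcal C^0=\{X\}$ and the sets $\{\pm u\}$. ∎

## C Comparison with axis-aligned ellipsoids

Both lower bounds of [3] use diagonal matrices. For large $\gamma$, their exponent $d/\gamma^2$ is nearly the best that diagonal matrices can give.

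Let $N_{\rm diag}$ be defined as $N(d,\infty,\gamma)$, but allowing only diagonal $W$. The two query bounds of Theorem 1 hold for such clusterings with $N_{\rm diag}$ in place of $N$, by the same proofs.

**Theorem 5.** *For $\gamma>3$ we have $\ln N_{\rm diag}=O(d\gamma^{-2}\ln\gamma+\ln d)$. If $\gamma$ is a function of $d$, then $N_{\rm diag}$ is polynomial in $d$ if and only if $\gamma=\Omega(\sqrt d)$.*

*Proof.* Given an exposed set of at least two points with diagonal witnesses $(W_x,c_x)$, put
$$M_{xz}=\frac{\|z-c_x\|_{W_x}^2}{\|x-c_x\|_{W_x}^2}.$$
Each row is a linear combination of the $2d+1$ functions $1,z_i,z_i^2$. The diagonal entries are $1$, and the other entries lie in $[0,1/(1+\gamma))$. Lemma 9 gives the first claim, and with it a polynomial bound when $\gamma=\Omega(\sqrt d)$.

Conversely, take the unnormalized indicator vectors from the proof of Lemma 7, with $\eta=1/(1+\gamma)$. For such a vector $x$, let $W=\operatorname{diag}(x)$ and $c=0$, as in [3]. Then $\|x\|_W^2=q$, while $\|z\|_W^2<q/(1+\gamma)$ for every other vector $z$. A small multiple of $I$ can be added to $W$, as in Section 2. So $N_{\rm diag}\ge(d/4)^{\sqrt d/(4(1+\gamma))}$, which is not polynomial unless $\gamma=\Omega(\sqrt d)$. ∎
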